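# ONE INDUCTION IS ENOUGH: A SHORT PROOF OF CALIBRATION UNDER REUSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate and exact calibration can be characterized by a single argument. For compact classes of orthogonal response dynamics on a finite directed graph, Anonymous (2026) proved that noisy short-path data support reliable decisions on all paths exactly when finitely many return types are significant at each precision. The same theorem characterizes exact linear tables and shows that the two notions coincide for semialgebraic classes. We give a simpler proof of the whole theorem. We let paths act by isometries on functions of the unknown model and ask whether all responses lie within $\delta$ of one finite-dimensional space. An induction over components and a separation lemma answer this for every $\delta\ge0$. Positive $\delta$ gives the learning criterion, $\delta=0$ gives the exact one, and Baire's theorem connects them in the semialgebraic case. The proof needs no canonical coordinates, monomial expansion, Haar integration or first-order description of irreducibility.

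## 1 INTRODUCTION

A correction rule is calibrated on short action paths and then applied to long ones. When does enough noisy calibration make all of those later decisions reliable? Theorem 4.2 of Anonymous (2026), which we call the source, answers this for orthogonal responses on a finite graph. Its criterion counts the irreducible types of the return action that the task can see.

Take a single action that rotates the plane by an unknown angle $\theta$. After $k$ uses, the task row is $(\cos k\theta,-\sin k\theta)$. If $\theta$ ranges over a finite set, these functions of $\theta$ span a finite-dimensional space. If it ranges over an interval, no finite-dimensional space approximates all of them well. We call the responses *$\delta$-flat* when some finite-dimensional space approximates all of them within $\delta$.

The source builds such a space explicitly, by putting the models into canonical coordinates and expanding products across components. It then proves the approximate and exact converses by two different Haar integrals. Its semialgebraic step encodes visibility, irreducibility and a choice of orbit representatives in first-order formulas.

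Three observations replace these constructions. First, a linear relation among return matrices holds in every basis, so finitely many types give a finite-dimensional space of operators without any choice of coordinates in the models. Second, distinct types give evaluation maps that stay at distance at least one after division by their weights, which yields both converses at once. Third, every model has a smallest positive weight. A learnable class is therefore an increasing union of classes with exact tables, and in the semialgebraic case one of them already determines every polynomial on the whole class.

## 2 RELATED WORK

**Calibration under reuse.** The theorem and its definitions are due to Anonymous (2026), whose Appendix B is the only earlier proof we know. We keep several of its ideas: treating responses as functions on the class, discarding weak types at a cost per component, and using Schur's lemma for necessity. We also keep its estimator and its two-point test. All of these steps are proved here, and no result of the source is assumed.

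**Compact orbits and finite spectrum.** A bounded, strongly continuous group representation has relatively compact orbits exactly when its finite-dimensional invariant subspaces span a dense subspace (Hermle & Kreidler, 2022, Proposition 1.2). For a compact group acting on a Banach space, all orbit spans are finite-dimensional exactly when there are finitely many isotypic components (Chirvasitu, 2023, Theorem 2.10). These are the closest analogues of Proposition 4.2. We use neither, and our argument also covers directed paths through several components at a fixed accuracy.

**Identification from short words.** Equivalence of weighted automata is decided by growing subspaces in their direct sum (Schützenberger, 1961; see Kiefer, 2020, Theorem 2.3). The generic length bound is in general too large for the prescribed bank. Lemma B.1 uses the source's root access paths to halve the dimension in this classical argument.

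## 3 PROBLEM AND RETURN TYPES

The setting is that of the source. Let $G=(V,E)$ be a finite directed multigraph whose vertices are all reachable from a root $o$. Let $m$ be the number of its strongly connected components. A model $T$ assigns a matrix $T_a\in O(r)$, $r\ge2$, to each edge and belongs to a known nonempty compact class $\mathcal K\subset O(r)^E$. Paths compose by $T_{pq}=T_qT_p$, and the empty path has matrix $I$.

Fix a unit vector $c$. For a root path $p$ and a unit fact $e$, the score and the regret of a decision $b\in\{-1,+1\}$ are

$$f_T(p,e)=c^\top T_pe,\qquad \operatorname{reg}(b,f)=\tfrac12(|f|-bf).\tag{1}$$

For every root path of length at most $L=(r+1)|V|$ and every basis vector $e_j$, the learner observes

$$Y_{p,j,t}=c^\top T_pe_j+\zeta_{p,j,t},\qquad t=1,\dots,n,\tag{2}$$

with independent $N(0,\sigma^2)$ noise and $\sigma>0$. Write $\Psi(T)\in\mathbb R^D$ for the vector of means, indexed by $(p,j)$. The minimax risk over possibly randomized learners is

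$$\mathcal R_n=\inf_{\mathsf L}\ \sup_{T\in\mathcal K}\ \sup_{p:o\to*,\ \|e\|=1}\mathbb E_T\operatorname{reg}\big(\mathsf L(Y,e,p),f_T(p,e)\big).\tag{3}$$

In each component $C$, choose a vertex $z_C$ and internal paths $u_x:z_C\to x$ and $v_x:x\to z_C$, both empty for $x=z_C$. The *marked returns* are $u_xv_x$ for $x\in C$ and $u_xav_y$ for internal edges $a:x\to y$. Their matrices form an orthogonal tuple. A *type* is the restriction of this tuple to a minimal nonzero invariant subspace, up to simultaneous orthogonal equivalence.

Let $P_\pi(T)$ be the orthogonal projector onto the sum of all copies of the type $\pi$ in $T$, or zero if there are none. Define weights and catalogues by

$$\begin{gathered}a_C(T,\pi)=\sup_{s:z_C\to*}\|P_\pi(T)T_s^\top c\|,\\ \mathcal F_C(\epsilon)=\{\pi:\exists T\in\mathcal K,\ a_C(T,\pi)\ge\epsilon\},\qquad \mathcal F_C^{>\delta}=\bigcup_{\epsilon>\delta}\mathcal F_C(\epsilon).\end{gathered}\tag{4}$$

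The suffix $s$ may leave $C$. The catalogue of all visible types is $\mathcal F_C^+=\mathcal F_C^{>0}$.

## 4 FINITE CALIBRATION THROUGH FLATNESS

### 4.1 FIELDS, PATHS AND FLATNESS

Let $X$ be the space of bounded maps $h:\mathcal K\to\mathbb R^r$, called *fields*, with norm $\|h\|=\sup_T\|h(T)\|$. Each path $p$ gives a field $g_p$ of norm one and an invertible linear isometry $U_p$ of $X$:

$$g_p(T)=T_p^\top c,\qquad (U_ph)(T)=T_p^\top h(T).\tag{5}$$

They satisfy $U_{pq}=U_pU_q$ and $U_pg_s=g_{ps}$. Put $\mathcal G_x=\{g_s:s\text{ starts at }x\}$.

For $\delta\ge0$, a set of fields is **$\delta$-flat** if there is a finite-dimensional subspace $W\subset X$ such that each $h$ in the set has some $h'\in W$ with $\|h-h'\|\le\delta$. This property passes to subsets, finite unions and images under linear isometries. A path $p:x\to y$ gives $\mathcal G_y\subset U_p^{-1}\mathcal G_x$, so

$$\mathcal G_x\text{ is }\delta\text{-flat and }y\text{ is reachable from }x\quad\Longrightarrow\quad\mathcal G_y\text{ is }\delta\text{-flat}.\tag{6}$$

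### 4.2 APPROXIMATE AND EXACT CALIBRATION

Let $\mathcal V_{\mathcal K}$ be the span of the functions $T\mapsto c^\top T_pe_j$ on $\mathcal K$, over all root paths $p$ and all $j\le r$. Put $B=\dim\mathcal V_{\mathcal K}$.

**Theorem 4.1** (Calibration under reuse; Anonymous, 2026, Theorem 4.2)**.**

**(A)** *The following are equivalent.*

1. *$\mathcal R_n\to0$.*
2. *$\mathcal F_C(\epsilon)$ is finite for every $C$ and every $\epsilon>0$.*
3. *For every $\epsilon>0$ there are root paths $p_1,\dots,p_N$ and a model-independent selector $i(p)$ with*
$$\sup_{T,p}\|c^\top T_p-c^\top T_{p_{i(p)}}\|\le\epsilon.\tag{7}$$

*If some $\mathcal F_C(\epsilon)$ is infinite, then $\mathcal R_n\ge\epsilon/12$ for every $n$.*

**(B)** *The following are equivalent.*

1. *$\mathcal F_C^+$ is finite for every $C$.*
2. *$B<\infty$.*
3. *There are finitely many root probes $\mu_i(T)=f_T(w_i,e_{j_i})$ and model-independent coefficients $\lambda(p,e)$ with*
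$$f_T(p,e)=\lambda(p,e)^\top\mu(T),\qquad\sup_{p,\|e\|=1}\|\lambda(p,e)\|<\infty.\tag{8}$$

*The least dimension of such a table is $B$, even if its entries $\mu_i$ may be arbitrary functions of $T$.*

**(C)** *If $\mathcal K$ is semialgebraic, the conditions in (A) are equivalent to those in (B).*

The theorem follows from two propositions, proved in Appendix B. The first does not use compactness.

**Proposition 4.2** (Types and flatness)**.** *Let $\mathcal K$ be any nonempty subset of $O(r)^E$, and let $\delta\ge0$.*

*(a) If every $\mathcal F_C^{>\delta}$ is finite, then $\mathcal G_o$ is $m\sqrt r\,\delta$-flat.*

*(b) If $\mathcal G_o$ is $\delta$-flat, then every $\mathcal F_C^{>3\delta}$ is finite.*

**Proposition 4.3** (Flatness and risk)**.** *Let $\mathcal K$ be compact, and let $\delta,\epsilon>0$.*

*(a) If $\mathcal G_o$ is $\delta$-flat, then (7) can be achieved with accuracy $3\delta$.*

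*(b) If (7) holds with accuracy $\epsilon$, then $\limsup_n\mathcal R_n\le3\epsilon$.*

*(c) If $\mathcal R_n<\delta/4$ for some $n$, then $\mathcal G_o$ is $\delta$-flat.*

**Why no coordinates are needed.** A path moves inside its first component and then stops or exits. By induction, the fields that begin with an exit lie near a finite-dimensional space $W$. After weak types are discarded, all internal motion lies in a finite-dimensional space of operators. Applying these operators to $W$ again gives a finite-dimensional space. Multiplicities, frames and crossing matrices never have to be described.

**Why one converse suffices.** To each type we attach a linear map that evaluates a field at one model, projects onto the type and divides by its weight. On the responses, these maps have size one and mutual distances at least one. A finite-dimensional space has room for only finitely many such maps. The normalization makes this reasoning valid even when the weights tend to zero.

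## 5 DISCUSSION AND LIMITATIONS

Table 1 compares the two proofs.

Table 1: **What each step requires.**

| Step | Source, Appendices B.1–B.4 | This proof |
|---|---|---|
| Short bank | Row spaces, root frames, block identities, backward propagation | One dimension count |
| Sufficiency | Transported projectors, multiplicity patterns, canonical transports, crossing skeletons, monomials | One induction |
| Approximate necessity | Limit model, compact closure of paired returns, Haar integral | Separated evaluation maps |
| Exact necessity | Interpolating models, a second Haar integral | The same argument at $\delta=0$ |
| Semialgebraic case | First-order encoding of types, orbit representatives, cell decomposition | Baire's theorem on analytic cells of $\mathcal K$ |

The shorter proof also gives slightly more. The risk floor is $\epsilon/12$, where the source's proof gives $3\epsilon/128$. If $\epsilon_*$ is the infimum of those $\epsilon>0$ for which every $\mathcal F_C(\epsilon)$ is finite, the two propositions give

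$$\epsilon_*/12\ \le\ \inf_n\mathcal R_n\ \le\ \limsup_n\mathcal R_n\ \le\ 9m\sqrt r\,\epsilon_*.\tag{9}$$

The proof of (C) applies to every compact class that is a finite union of real-analytic images of open cubes.

As in the source, the estimator need not be efficient, and the graph must be finite. We do not revisit the source's convergence rates or its results on other deployment laws, which are separate from this theorem.

## AI USE STATEMENT

An AI model developed the proof and wrote this paper. The argument has not been checked in a proof assistant.

## REPRODUCIBILITY STATEMENT

Appendix A states the external results used, and Appendix B contains the complete proof. No step relies on computation.

## A TECHNICAL SOURCES AND SCOPE

Parts (A) and (B) use only linear algebra, compactness and elementary probability. Part (C) uses three textbook results.

- **Analytic cell decomposition.** A semialgebraic subset of a real Euclidean space is a finite union of sets $\gamma_i((0,1)^{d_i})$, with $d_i\ge0$ and each $\gamma_i$ real-analytic (Bochnak et al., 1998, Proposition 2.9.10, with Section 8.1 for analyticity of Nash maps).
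- **Baire's theorem.** If countably many sets cover an open cube, one of them is dense in some nonempty open subset.
- **Identity theorem.** A real-analytic function on an open cube that vanishes on a nonempty open subset is zero.

Several devices proved below are borrowed. Flatness is a form of approximation in the sense of Kolmogorov widths (Pinkus, 1985). The least-norm argument in Lemma B.2 comes from mean ergodic theory (Alaoglu & Birkhoff, 1940), and the source uses it for its rigidity lemma. Identity (11) is Schreier's rewriting rule and corresponds to the source's equation (20). Playing a separated sequence against finite dimension is the familiar argument of F. Riesz. Inequality (13) is Le Cam's two-point method (Tsybakov, 2009, Chapter 2), with the source's choice of fact.

## B PROOF OF THE CALIBRATION THEOREM

### B.1 THE SHORT BANK DETERMINES EVERY RESPONSE

**Lemma B.1.** *If $\Psi(T)=\Psi(S)$, then $g_p(T)=g_p(S)$ for every root path $p$.*

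*Proof.* Let $W_x^k\subset\mathbb R^{2r}$ be spanned by the pairs $(g_s(T),g_s(S))$, over paths $s$ from $x$ of length at most $k$. Choose a root path $p$ to $x$ of length less than $|V|$, empty if $x=o$. For $k\le r|V|$, the paths $ps$ belong to the bank, so

$$W_x^k\subset\{(\xi,\eta):T_p^\top\xi=S_p^\top\eta\}.$$

The right side has dimension $r$. Hence $\sum_x\dim W_x^k$ is nondecreasing and lies between $1$ and $r|V|$ for $0\le k\le r|V|$. For some $k<r|V|$ we therefore have $W_x^{k+1}=W_x^k$ at every vertex.

The space $W_x^{k+1}$ is spanned by $(c,c)$ and the spaces $(T_a^\top\oplus S_a^\top)W_y^k$ for edges $a:x\to y$. This rule does not depend on $k$, so the spaces never change again. The displayed inclusion thus holds for all $k$, and at $x=o$ it says $\xi=\eta$. □

### B.2 RETURN TYPES AND FLATNESS

Fix a component $C$ and write $z=z_C$. A *loop* will mean a concatenation of marked returns of $C$.

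We first recall Schur's lemma. If a nonzero matrix $Z$ intertwines two irreducible orthogonal tuples, then the symmetric matrices $Z^\top Z$ and $ZZ^\top$ commute with the respective tuples. Their eigenspaces are invariant, so both are scalar, and a multiple of $Z$ is an orthogonal equivalence. Applying this to the blocks of a matrix between minimal invariant subspaces gives

$$T_\ell Z=ZS_\ell\text{ for all loops }\ell,\quad\pi\ne\pi'\quad\Longrightarrow\quad P_\pi(T)\,Z\,P_{\pi'}(S)=0.\tag{10}$$

Taking $S=T$ and $Z=I$ shows that the projectors $P_\pi(T)$ are mutually orthogonal, so at most $r$ are nonzero. Since invariant subspaces have invariant orthogonal complements, these projectors sum to $I$ and commute with every $T_\ell$ and $T_\ell^\top$.

**Proof of Proposition 4.2(a).** We show by induction on $k$ that $\mathcal G_x$ is $k\sqrt r\,\delta$-flat whenever at most $k$ components are reachable from $x$, counting its own. By (6), it suffices to treat the vertex $z$ of each such component $C$.

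*Exits.* Let $\mathcal E\subset\mathcal G_z$ consist of the fields $g_{u_x}$ for $x\in C$, together with the sets $U_{u_xa}\mathcal G_y$ for edges $a:x\to y$ leaving $C$. By induction, $\mathcal E$ lies within $(k-1)\sqrt r\,\delta$ of a finite-dimensional space $W$. This also holds for $k=1$, since then no edge leaves $C$ and $\mathcal E$ is finite.

*Internal motion.* Let $H$ be the group of isometries generated by the $U_\ell$ for loops $\ell$. Every internal edge $a:x\to y$ satisfies

$$U_{u_x}U_a=\big(U_{u_xav_y}U_{u_yv_y}^{-1}\big)U_{u_y}\in HU_{u_y}.\tag{11}$$

Applying this edge by edge gives $U_w\in HU_{u_x}$ for every internal path $w:z\to x$. Split any path from $z$ just before it leaves $C$, or at its end if it never leaves. This shows that every element of $\mathcal G_z$ has the form $Uh$ with $U\in H$ and $h\in\mathcal E$.

*Retained types.* Let $F=\mathcal F_C^{>\delta}$, and define an operator on $X$ by $(Ph)(T)=\sum_{\pi\in F}P_\pi(T)h(T)$. It has norm at most one. For $h\in\mathcal G_z$, the vector $(h-Ph)(T)$ is a sum of at most $r$ orthogonal terms of norm at most $\delta$. Hence $\|h-Ph\|\le\sqrt r\,\delta$.

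The operators $UP$, $U\in H$, span a space of dimension at most $r^2|F|$. To see this, write any $r^2|F|+1$ elements of $H$ as words in the marked returns and their inverses. Evaluate the words on one fixed representative of each type in $F$, transposed as in (5). The results lie in a space of dimension at most $r^2|F|$, so they satisfy a nontrivial linear relation. The relation is unchanged by orthogonal equivalence. It therefore holds on every copy of these types in every model, and thus on the range of $P$.

It follows that $W'=\operatorname{span}\{UPh':U\in H,\ h'\in W\}$ is finite-dimensional. Given $U\in H$ and $h\in\mathcal E$, choose $h'\in W$ within $(k-1)\sqrt r\,\delta$ of $h$. Then $UPh'\in W'$ and

$$\|Uh-UPh'\|\le\|h-Ph\|+\|P(h-h')\|\le k\sqrt r\,\delta.\qquad\square$$

**Lemma B.2** (Distinct types separate)**.** *Let $\pi\ne\pi'$, and let $\xi$ and $\eta$ lie in the ranges of $P_\pi(T)$ and $P_{\pi'}(S)$, respectively. Then $\sup_\ell\|T_\ell^\top\xi-S_\ell^\top\eta\|\ge\|\xi\|$, where $\ell$ ranges over loops.*

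*Proof.* The closed convex hull of the matrices $Z_\ell=T_\ell^\top\xi\eta^\top S_\ell$ has a unique element $Z$ of least Frobenius norm. Each map $M\mapsto T_\ell^\top MS_\ell$ preserves that norm and sends the hull into itself, so it fixes $Z$. Every element $M$ of the hull satisfies $M=P_\pi(T)MP_{\pi'}(S)$. Hence $Z=0$ by (10), and so $\inf_\ell\operatorname{tr}Z_\ell\le0$. The claim follows from

$$\|T_\ell^\top\xi-S_\ell^\top\eta\|^2=\|\xi\|^2+\|\eta\|^2-2\operatorname{tr}Z_\ell.\qquad\square$$

**Proof of Proposition 4.2(b).** Suppose there are distinct types $\pi_1,\pi_2,\dots$ and models $T^j$ with $\alpha_j=a_C(T^j,\pi_j)>3\delta$. Define linear maps $\phi_j:X\to\mathbb R^r$ by

$$\phi_j(h)=\alpha_j^{-1}P_{\pi_j}(T^j)\,h(T^j).$$

By (4), $\sup_{h\in\mathcal G_z}\|\phi_j(h)\|=1$. Every loop satisfies $U_\ell\mathcal G_z\subset\mathcal G_z$ and $\phi_j(U_\ell h)=(T^j_\ell)^\top\phi_j(h)$. Apply Lemma B.2 with $\xi=\phi_j(h)$ and $\eta=\phi_k(h)$, and take the supremum over $h$. This gives

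$$\sup_{h\in\mathcal G_z}\|\phi_j(h)-\phi_k(h)\|\ge1\qquad(j\ne k).\tag{12}$$

By (6), $\mathcal G_z$ is $\delta$-flat. Choose an approximant $h'$ for each $h\in\mathcal G_z$. The approximants form a bounded set with finite-dimensional span, and

$$\|\phi_j(h)-\phi_j(h')\|\le\delta/\alpha_j\le1/3.$$

In particular, $\|\phi_j(h')\|\le4/3$. Choose a basis of the span from among the approximants. A subsequence of $(\phi_j)$ converges on this basis. It then converges uniformly on all approximants, because their coordinates are bounded. Along this subsequence, the left side of (12) is at most $2/3+o(1)$ as $j,k\to\infty$, a contradiction. □

### B.3 APPROXIMATE CALIBRATION AND THE RISK FLOOR

**Proof of Proposition 4.3.** (a) The approximants $g_p'$ form a bounded subset of a finite-dimensional space. Partition it into finitely many nonempty pieces of diameter at most $\delta$. Choose a root path $p_i$ with approximant in piece $i$, and let $i(p)$ index the piece containing $g_p'$. Then $\|g_p-g_{p_{i(p)}}\|\le3\delta$.

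(b) The pairs $(T,S)\in\mathcal K^2$ with $\max_i\|g_{p_i}(T)-g_{p_i}(S)\|\ge\epsilon$ form a compact set. On this set $\Psi(T)\ne\Psi(S)$, by Lemma B.1. Together with (7), this gives a $\tau>0$ such that

$$\|\Psi(T)-\Psi(S)\|\le3\tau\quad\Longrightarrow\quad\sup_p\|g_p(T)-g_p(S)\|\le3\epsilon.$$

Fix finitely many models whose means form a $\tau$-net of $\Psi(\mathcal K)$. Let $\widehat T$ be the one whose mean is nearest to the averaged observation $\overline Y$, and decide by the sign of $f_{\widehat T}(p,e)$. Break all ties by a fixed rule.

If $\|\overline Y-\Psi(T)\|\le\tau$, then $\|\Psi(\widehat T)-\Psi(T)\|\le3\tau$, and the regret on every query is at most $|f_T-f_{\widehat T}|\le3\epsilon$. Regret never exceeds one, so Chebyshev's inequality gives $\mathcal R_n\le3\epsilon+D\sigma^2/(n\tau^2)$.

(c) Let $\operatorname{TV}(T,S)$ be the total variation distance between the laws of the data (2) under $T$ and $S$. Suppose a root path $p$ has $\Delta=\|g_p(T)-g_p(S)\|>0$. Both vectors have norm one, so the fact $e=(g_p(T)-g_p(S))/\Delta$ has score $\Delta/2$ under $T$ and $-\Delta/2$ under $S$. On this query, any learner's two error probabilities sum to at least $1-\operatorname{TV}(T,S)$, and each error costs $\Delta/2$. Hence, for all $T$, $S$ and $p$,

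$$\|g_p(T)-g_p(S)\|\,\big(1-\operatorname{TV}(T,S)\big)\le4\mathcal R_n.\tag{13}$$

For fixed $n$, the Gaussian data law is continuous in $T$ in total variation. Since $\mathcal K$ is compact and $4\mathcal R_n<\delta$, we can partition $\mathcal K$ into finitely many pieces within which $\operatorname{TV}(T,S)<1-4\mathcal R_n/\delta$. By (13), each $g_p$ varies by at most $\delta$ on each piece. It is therefore within $\delta$ of a field that is constant on the pieces, and such fields form a finite-dimensional subspace of $X$. □

**Proof of Theorem 4.1(A).** Consider the statement that $\mathcal G_o$ is $\delta$-flat for every $\delta>0$. By Proposition 4.2, it is equivalent to condition 2. It follows from condition 1 by Proposition 4.3(c), and it implies condition 3 by Proposition 4.3(a). Condition 3 implies condition 1 by Proposition 4.3(b).

For the floor, suppose $\mathcal R_n<\epsilon/12$ for some $n$, and choose $\delta$ with $4\mathcal R_n<\delta<\epsilon/3$. Then $\mathcal G_o$ is $\delta$-flat, so $\mathcal F_C(\epsilon)\subset\mathcal F_C^{>3\delta}$ is finite for every $C$. □

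### B.4 EXACT CALIBRATION AND SEMIALGEBRAIC CLASSES

**Proof of Theorem 4.1(B).** The coordinates of the fields in $\mathcal G_o$ span $\mathcal V_{\mathcal K}$. Thus $B<\infty$ exactly when $\mathcal G_o$ is $0$-flat. Proposition 4.2 with $\delta=0$ shows that conditions 1 and 2 are equivalent, whether or not $\mathcal K$ is compact.

If $B<\infty$, select a basis $\mu_1,\dots,\mu_B$ of $\mathcal V_{\mathcal K}$ from the probes that span it. Each function $T\mapsto f_T(p,e)$ lies in the supremum-norm unit ball of this finite-dimensional space. Its coordinates $\lambda(p,e)$ are therefore uniformly bounded, which gives (8) with $B$ entries. Conversely, the entries of any exact linear table span a space containing $\mathcal V_{\mathcal K}$, so there are at least $B$ of them. □

**Proof of Theorem 4.1(C).** The conditions in (B) imply those in (A), because $\mathcal F_C(\epsilon)\subset\mathcal F_C^+$.

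Now assume the conditions in (A). Let $\mathcal K_k$ be the set of models in $\mathcal K$ whose positive weights $a_C(T,\pi)$ are all at least $1/k$. Each model has finitely many types, so these sets increase to $\mathcal K$. The visible types of $\mathcal K_k$ lie in the finite catalogues $\mathcal F_C(1/k)$. By the first paragraph of the preceding proof, $\dim\mathcal V_{\mathcal K_k}<\infty$ whenever $\mathcal K_k$ is nonempty.

Write $\mathcal K$ as a finite union of analytic images $\gamma_i((0,1)^{d_i})$. For each $i$, the sets $\gamma_i^{-1}(\mathcal K_k)$ increase to the whole cube. By Baire's theorem, one large $k$ makes each of them dense in a nonempty open subset of its cube.

Every $\varphi\in\mathcal V_{\mathcal K}$ is a polynomial in the entries of $T$, so each $\varphi\circ\gamma_i$ is analytic. If $\varphi$ vanishes on $\mathcal K_k$, then $\varphi\circ\gamma_i$ vanishes on a nonempty open set by continuity, and on the whole cube by the identity theorem. Thus $\varphi=0$ on $\mathcal K$. Restriction from $\mathcal V_{\mathcal K}$ to $\mathcal V_{\mathcal K_k}$ is therefore injective, and $B<\infty$. □
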